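# The Price of a Replanning Guarantee in Short-Sighted Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Short-Sighted Probabilistic Planner (SSiPP) of Trevizan and Veloso solves a Stochastic Shortest Path Problem (SSP) through subproblems of depth $t$, and guarantees $t$ actions between replanning calls. We ask how much any planner with this guarantee can gain from its depth. We consider planners with unlimited memory and computation that see the model only through the depth-$t$ subproblems rooted where they replan, and act only in states they have expanded. Let $n$ be the number of states and $B$ the largest optimal cost-to-go.

For stationary policies that guarantee $k\le t$ actions, we prove that the best worst-case regret is $\Theta(nB/(t-k+1))$. SSiPP's guarantee therefore cancels the worst-case benefit of depth for every such planner, while halving the guarantee recovers a factor of order $t$. For history-dependent policies, we give a planner that keeps the full guarantee and has regret $O(nB/\sqrt t)$. The factor $\sqrt t$ is optimal, as shown by SSPs with $\Theta(t)$ states. For arbitrarily large $n$, we prove a lower bound of $\Omega(nB/t^{3/4})$.

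## 1 Introduction

A replanner copes with a large probabilistic planning problem by solving a small part of it, acting, and planning again when its policy runs out. Two things are wanted from it: execution should rarely be interrupted, and little cost should be wasted for lack of a complete solution.

SSiPP (Trevizan and Veloso 2012a) addresses both. It optimally solves the subproblem formed by the states within $t$ actions of the current state. Its policies are *$t$-closed*, i.e., they run for at least $t$ actions without replanning, and it is asymptotically optimal. On race-track problems, its convergence time falls quickly as $t$ grows. It is natural to expect that SSiPP, or a better planner with the same guarantee, provably wastes less as $t$ grows.

In this work, we study how far such an improvement can go. We measure waste by *regret*, the expected execution cost in excess of the optimum. A planner may randomize and remember everything. It learns the model only from the depth-$t$ subproblems rooted where it replans, and it acts only in states whose transitions it has seen. For SSPs with at most $n$ states and largest optimal value $B$, and for $t\ge8$, we prove the following.

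| Policies | Upper bound | Lower bound for all planners |
|---|---|---|
| stationary, $t$-closed | $nB$ (SSiPP) | $\Omega(nB)$ for $n\ge6t$ |
| stationary, $k$-closed | $nB/(t-k+1)$ | $\Omega(nB/(t-k+1))$ for $n\ge6t$ |
| history-dependent, $t$-closed | $O(nB/\sqrt t)$ | $\Omega(nB/\sqrt t)$ for $n=6t$; $\Omega(nB/t^{3/4})$ for $n\ge10t$ |

The first row says that SSiPP is optimal in its class up to a constant, and also that no planner in this class beats depth 1 by more than a constant in the worst case. The reason is that an SSP can lock a planner into replanning just *after* each important decision. A history-dependent policy can break this lock when chance repeats an earlier outcome. The square root comes from the birthday paradox.

Section 2 discusses related work and Section 3 fixes notation. Section 4 defines the planners and our basic construction. Section 5 treats stationary policies. Sections 6 and 7 give the lower and upper bounds for history-dependent policies, and Section 8 concludes.

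## 2 Related Work

Trevizan and Veloso (2012a) introduced short-sighted SSPs, $t$-closed policies and SSiPP. They later added trajectory-based subproblems (2012b) and labeling (2014). To our knowledge, no regret lower bound was known for planners that offer $t$-closed policies.

The closest upper bounds concern Real Time Dynamic Programming (RTDP) (Barto, Bradtke, and Singh 1995). For $N$ states and a finite horizon $T$, Efroni et al. (2019) bound its expected regret by $NT^2$, by charging regret to changes in the value table. Our Theorem 3 uses the same charging idea. Efroni, Ghavamzadeh, and Mannor (2020) show that planning in blocks of $h$ steps gives regret of order $NT(T-h)/h$. In their setting, only a $1/h$ fraction of the state–time pairs lie on block boundaries. Theorem 2 shows that this gain does not extend to general SSPs for any planner with stationary $t$-closed policies.

Merlis (2026) studies agents that observe future *realizations* of transitions. He shows that fixed batches can be misaligned with the decisions that matter, and proposes adaptive batches. Our constructions also exploit misalignment, but they must maintain it against a planner that chooses when to replan and remembers the model. In online convex optimization with noisy predictions, Committed Horizon Control (Chen et al. 2016) separates the prediction window from the number of committed actions, much as we separate $t$ from $k$.

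Our access model is that of agent-centered search (Koenig 2001). Algorithm 2 borrows optimistic planning on the known states (Brafman and Tennenholtz 2002) and random landmarks that hit long paths (Ullman and Yannakakis 1991).

## 3 Background

An SSP (Bertsekas and Tsitsiklis 1991) is a tuple $\langle S,s_0,G,A,P,C\rangle$ with finite state set $S$, initial state $s_0$, goals $G$, finite action set $A$, transition probabilities $P$ and positive costs $C$. Goals are terminal and cost nothing. We assume that a goal is reachable from every state. The optimal value function $V^*$ is then finite, and we write $B=\max_sV^*(s)$. Throughout, $|S|\le n$.

The distance $\delta(s,s')$ is the least number of actions in a positive-probability trajectory from $s$ to $s'$.

**Definition 1** (short-sighted SSP; Trevizan and Veloso 2012a). The SSP $\mathbb S_{c,t}$ consists of the states $s$ with $\delta(c,s)\le t$. Its non-goal states at distance exactly $t$ become artificial goals, whose costs are given by a heuristic. The heuristic is zero unless stated otherwise.

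A function $V\ge0$ is *consistent* if it vanishes on $G$ and $V(s)\le C(s,a)+\sum_{s'}P(s'|s,a)V(s')$ for all $s\notin G$ and all $a$. We need the following standard consequence of the monotonicity and convergence of value iteration (Bertsekas and Tsitsiklis 1991).

**Theorem 1.** *If $V$ is consistent, then $V\le V^*$. Replacing $V$ on $\mathbb S_{c,t}$ by the optimal values of $\mathbb S_{c,t}$ with heuristic $V$ gives a consistent function that is at least $V$.*

## 4 Short-Sighted Planners and Rings

**Definition 2** (depth-$t$ planner). A *call* at state $c$ reveals $\mathbb S_{c,t}$, including which of its states are true goals. The call *expands* the non-goal states at distance less than $t$ from $c$, i.e., it reveals their costs and transitions.

A depth-$t$ planner is first called at $s_0$. Each call returns a policy that prescribes actions only in states expanded so far. When the policy prescribes nothing in a non-goal state, the planner is called there. The planner may randomize and has unlimited memory and computation.

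The restriction to expanded states gives the guarantee its content, since an arbitrary default action would make every policy closed. A policy is *stationary* if it is a partial map from states to actions, as in SSiPP. A *history-dependent* policy may also use the trajectory since the call.

**Definition 3** ($k$-closed policy). A policy returned at $c$ is $k$-closed if, on every positive-probability trajectory from $c$, it executes $k$ actions or reaches a goal before the next call.

A *run* goes from $s_0$ to a goal. The regret $R_M$ is the expected total cost of $M$ runs minus $MV^*(s_0)$. At the start of a later run, the planner may either be called or keep its current policy. Our lower bounds are for $R_1$, where this convention plays no role.

The lower bounds are built from the following component. It has two actions, which have the same effect except at forks.

**Definition 4** (ring). Let $t\ge8$, $1\le g\le t/2$ and $k=t-g+1$. Let $w$ be the largest power of two not exceeding $t/g$. A ring with parameters $g,\varepsilon,\eta$ is built as follows.

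- Its *core* is a path starting at the *hub*, followed by a complete binary tree in which each child has probability $1/2$. The $w$ leaves, called *forks*, are at distance $k-2$ from the hub.
- At each fork, the action selects one of two *arms*. An arm is a path of $g$ states, the last of which is its *tip*.
- A tip ends the *lap*: it leads to the ring's exit with probability $\varepsilon$, and to the hub otherwise.
- Every other arm state ends the lap in the same way with probability $\eta$, an event called a *jump*. Otherwise it advances along the arm.
- At each fork, one of the two tips, chosen independently and uniformly, carries a *toll*.

The tree fits because $\log_2t\le t/2-1\le k-2$. A ring has at most $k+2w+2wg\le5t$ states. Its tips are at distance $t-1$ from the hub, so **a call at an arm state expands no tip of another arm**.

Actions cost $1+\tau$ in toll states and $1$ elsewhere. In all our constructions, $s_0$ has no toll. From any state, a goal can be reached without entering a further toll state in at most $D$ expected actions, where $D$ does not depend on $\tau$. Hence $V^*(s_0)\le D$ and $B\le\tau+D$.

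Suppose that, for every $\tau$, every planner in a class pays at least $N>0$ tolls in expectation over the random placement. Then for large $\tau$, each such planner has a fixed placement with

$$R_1\ge\tau N-D\ge NB/2.\tag{1}$$

The planner may know the whole construction except for the placement.

## 5 Planning with Stationary Policies

We begin with the policies for which the guarantee was originally stated.

**Theorem 2.** *Let $t\ge8$, $1\le k\le t$ and $n\ge6t$. For every depth-$t$ planner with stationary $k$-closed policies, there is an SSP with at most $n$ states on which*

$$R_1\ge\frac{nB}{384\,(t-k+1)}.$$

*The SSP can be chosen with unit costs, two actions, at most three outcomes per action, and $O(t)$ states in every $\mathbb S_{c,t}$.*

*Proof.* Let $g=t-k+1$ and $m=\lfloor(n-2)/(5t)\rfloor\ge n/(12t)$.

Suppose first that $g\le t/2$. Chain $m$ rings with $\varepsilon=1/w$ and $\eta=1/(4mwg)$. State $s_0$ leads to the first hub, the exit of each ring is the next hub, and the last exit is the goal.

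The sequence of forks and jumps does not depend on the actions. The expected number of laps is $mw$, so a jump occurs with probability at most $1/4$. A given fork is visited with probability

$$\frac{1/w}{1-(1-1/w)^2}\ge\frac12.$$

Thus, with probability at least $1/4$, this fork is visited in a run without jumps.

We claim that in a run without jumps, every call after the first is at an arm state. Suppose this holds up to a call at an arm state of ring $j$. Under either action, the hubs of rings $j$ and $j+1$ both have positive probability. Every core state of these rings can therefore be reached within $k-1$ actions, whichever actions are used. A $k$-closed policy must be defined on both cores, and being stationary, it never triggers a call there.

Without a jump, ring $j+1$ can be left only through a tip, and none of its tips is expanded yet. So the next call is at an arm state of ring $j$ or $j+1$. The call at $s_0$ and the last ring are handled in the same way, with one ring in place of two. This proves the claim.

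Now fix chance outcomes with no jump, the planner's random choices, and the tolls at all forks but one. By the claim, neither tip of that fork is expanded before the first choice made there. That choice is the same under both placements, so it incurs a toll with probability $1/2$. The expected number of tolls is therefore at least $mw/8\ge n/(192g)$, and (1) applies.

If $g>t/2$, use instead a chain of $m$ forks. Each has two arms of $t$ states leading to the next fork, and a toll on one random tip. No call at or before a fork expands its tips. The expected number of tolls is $m/2\ge n/(48g)$, and (1) applies again.

For unit costs, replace each toll by a self-loop of probability $\tau/(1+\tau)$. This preserves all distances and expected costs, and the argument is unchanged. In both constructions, a subproblem of depth $t$ meets only a bounded number of components. ∎

In the unit-cost version, the min-min heuristic is the distance to the goal, which does not depend on the placement. The bound therefore also holds for planners that are given this heuristic.

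Algorithm 1 matches the lower bound. It differs from SSiPP only in that it stops executing at distance $k$ from the calling state. For $k=t$ it is SSiPP, with each subproblem solved at all of its states.

> **Algorithm 1: $k$-SSiPP.** Initialize $V$ to a consistent heuristic $H$, and keep $V$ between runs. While the current state $c$ is not a goal:
>
> 1. Solve $\mathbb S_{c,t}$ with heuristic $V$, obtaining a policy $\pi$ that is optimal from all of its states.
> 2. Replace $V$ on $\mathbb S_{c,t}$ by the optimal values.
> 3. Execute $\pi$ until reaching a goal or a state $s$ with $\delta(c,s)=k$.

**Theorem 3.** *For $1\le k\le t$ and consistent $H$, Algorithm 1 uses stationary $k$-closed policies, and for every $M$,*

$$R_M\le\frac{\sum_s\bigl(V^*(s)-H(s)\bigr)}{t-k+1}\le\frac{nB}{t-k+1}.$$

*Proof.* Reaching distance $k$ takes at least $k$ actions, so the policies are $k$-closed.

Let call $i$ be at $c_i$, with policy $\pi_i$ and updated table $V_i$. By Theorem 1, each $V_i$ is consistent and $\Delta_i=V_{i+1}-V_i\ge0$. On the non-goal states at distance less than $t$ from $c_i$, the table $V_i$ satisfies the Bellman equation of $\pi_i$. Subtracting this equation from the consistency inequality of $V_{i+1}$ gives, on these states,

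$$\Delta_i(s)\le\sum_{s'}P(s'|s,\pi_i(s))\,\Delta_i(s').$$

Suppose calls $i$ and $i+1$ belong to the same run, so that $\delta(c_i,c_{i+1})=k$. For $k\le j\le t$, imagine following $\pi_i$ from $c_{i+1}$ until reaching a goal or a state at distance $j$ from $c_i$. This happens almost surely, and the expected final value of $\Delta_i$ is at least $\Delta_i(c_{i+1})$. Since $\Delta_i$ vanishes on goals, its sum over the states at distance $j$ is at least $\Delta_i(c_{i+1})$. Summing over $j$,

$$(t-k+1)\,\Delta_i(c_{i+1})\le\sum_s\Delta_i(s).\tag{2}$$

The expected cost of executing $\pi_i$ is $V_i(c_i)$ minus the expected value of $V_i$ where it stops. The value where it stops is $0$ at a goal, and $V_{i+1}(c_{i+1})-\Delta_i(c_{i+1})$ otherwise. The first call of each run has $V_i(c_i)\le V^*(s_0)$. Hence any finite number of calls has expected cost at most $MV^*(s_0)+\mathbb E\sum_i\Delta_i(c_{i+1})$, where the sum is over consecutive calls within runs. Apply (2), use $\sum_i\Delta_i\le V^*-H$, and let the number of calls grow. ∎

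## 6 Lower Bounds for History-Dependent Policies

A history-dependent policy can escape a ring. If it reaches an already expanded tip, it can continue without a call and replan at the hub, from which all tips are visible. However, it must first wait for a fork to repeat.

In this section, rings have $g=1$, so that $t/2<w\le t$. We set $L=\lceil\sqrt w/2\rceil$ and $\varepsilon=1/(4L)$.

**Lemma 4.** *Suppose a depth-$t$ planner with $t$-closed policies enters the hub of a ring one action after a call, with no tip of the ring expanded. Then it pays at least $\sqrt t/12$ tolls in the ring in expectation.*

*Proof.* There are at least $L$ laps, with distinct forks in the first $L$, with probability at least

$$1-(L-1)\varepsilon-\frac{L(L-1)}{2w}\ge\frac12.$$

On this event, each of these laps proceeds as follows, by induction. The guarantee forbids a call in the core. The fork's two tips are unexpanded, so the choice incurs a toll with probability $1/2$. A call is then forced at the chosen tip, and it expands no other tip. The expected number of tolls is thus at least $L/4\ge\sqrt t/12$. ∎

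Chaining rings is no longer enough, because a planner that has escaped can call at every later hub. To capture it again, the SSP must detect when it is forced to replan.

**Theorem 5.** *Let $t\ge8$. Every depth-$t$ planner with $t$-closed policies, possibly history-dependent, has:*

*(a) $R_1\ge nB/(144\sqrt t)$ on some SSP with at most $n=6t$ states;*

*(b) for every $n\ge10t$, $R_1\ge nB/(960\,t^{3/4})$ on some SSP with at most $n$ states.*

*Proof.* For (a), let $s_0$ lead to the hub of a single ring whose exit is the goal. Apply Lemma 4 and (1).

For (b), let $\beta=t^{-1/4}$. A *block* consists of a ring and a *ladder*. The ladder has an entry state at level $0$ and two states at each level $1,\dots,2t$. One random state in each of these pairs carries a toll. In a ladder state, the action selects a state of the next level. From a toll state of the ladder, however, the agent is diverted to the hub with probability $\beta$. The last level and the ring's exit both lead to the next block's entry.

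Chain $\lfloor n/(10t)\rfloor\ge n/(20t)$ blocks, starting at $s_0$ and ending at the goal. Each block has at most $9t+1$ states.

Consider one block. No call on or before its ladder expands a tip of its ring. Unless it is diverted first, the agent must step onto an unexpanded ladder state. Indeed, calls before the block do not expand level $t$, so the first call on the ladder is at some level $i\le t$. This call does not expand level $i+t$, and the guarantee forbids another call before that level.

Let $a$ be the probability of a diversion before the first arrival at an unexpanded ladder state. Each ladder toll diverts with probability $\beta$, so the expected number of tolls paid up to the diversion or that arrival is $a/\beta$.

With probability $1-a$, the arrival occurs. The other state of that level is also unexpanded, so the state reached has a toll with probability $1/2$. A call is forced there. If the state has a toll, the next action leads to the hub with probability $\beta$, and Lemma 4 applies. The expected number of tolls in the block is therefore at least

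$$\frac a\beta+(1-a)\,\frac\beta2\cdot\frac{\sqrt t}{12}\ge\frac{t^{1/4}}{24}.$$

Sum over the blocks and apply (1). ∎

## 7 Attaining the Square-Root Bound

We now show that the escape from a ring has a counterpart in every SSP.

**Theorem 6.** *There is an absolute constant $\kappa$ such that, for every $t$, some randomized depth-$t$ planner with history-dependent $t$-closed policies has $R_M\le\kappa\,nB/\sqrt t$ for every SSP of Section 3 and every $M$. The planner does not need to know $n$ or $B$.*

The rest of this section gives the planner and the proof. Set

$$q=\lfloor t/4\rfloor,\qquad\theta=t^{-1/2},\qquad u=\lceil3\ln t\rceil.$$

We assume $u^2\le q$ and $\theta\le1/8$. This excludes finitely many $t$, for which Theorem 3 with $k=t$ and $H=0$ suffices. If the first call expands every reachable non-goal state, the planner acts optimally. We may therefore assume $n>t$.

### The planner

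The *clearance* $r(s)$ is the distance from $s$ to the nearest unexpanded non-goal state, capped at $t$. The planner can compute it for every state it has seen. It has three properties:

- The clearance of a fixed state never decreases over time.
- One action lowers the clearance of the current state by at most 1.
- After a call at $c$, we have $r(s)\ge t-\delta(c,s)$.

A state is *safe* if $r(s)\ge t-q$. Goals have clearance $t$.

The *leg* $(y,\rho)$ follows an optimal policy of $\mathbb S_{y,\rho}$ from $y$ until reaching a goal or distance $\rho$. It uses the zero heuristic and a fixed tie-breaking rule, so its distribution does not depend on the past. For $\rho=0$ it takes no action.

The *route* $(y,\rho,\rho')$ is the leg $(y,\rho)$, ending at some $x$, followed by the leg $(x,\rho')$. It is *available* if $\rho+\rho'\le r(y)$, in which case it acts only in expanded states. A state $y$ is *ripe* if some available route from $y$ visits a safe state with probability at least $\theta$.

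Each state is made a *landmark* independently with probability $u/t$.

> **Algorithm 2.** Every call starts a *round*. After a call at $c$:
>
> 1. Follow the leg $(c,t)$ until reaching a landmark $y$ with $\delta(c,y)\ge2q$. If the leg ends without one, go to step 4.
> 2. If $y$ is ripe, follow a route that witnesses this, and enter free mode at the first safe state. If the route ends at $z$ without visiting one, follow the leg $(z,r(z))$ and go to step 4.
> 3. If $y$ is not ripe, follow the leg $(y,r(y))$.
> 4. Enter free mode if the current state has clearance $t$. Otherwise call the planner.
>
> *Free mode.* Follow an optimal policy for the SSP formed by all expanded states, treating their unexpanded successors as zero-cost goals. When the clearance falls to $q$, make a *scouting call*.
>
> Reaching a goal ends the run and any current round. The next run starts in free mode.

A round is an *attempt* if it executes step 2, a *probe* if it executes step 3, and a *miss* otherwise. It *escapes* if it ends in free mode or at a goal.

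**Lemma 7.** *Algorithm 2 is $t$-closed, and $R_M\le5B\cdot\mathbb E[\text{number of rounds}]$. The expected number of attempts and misses is $O(n\theta)$.*

*Proof.* Within a run, the current clearance plus the number of actions since the last call is at least $t$. Step 4 always follows a leg of the form $(z,r(z))$, so it is reached after at least $t$ actions. If free mode is entered in step 2, at least $2q$ actions have been executed. The clearance then needs at least $t-2q$ more actions to fall from $t-q$ or above to $q$. This proves the guarantee.

Every leg or stretch of free mode follows an optimal policy of a subproblem with zero terminal costs, possibly stopping early. If it starts at $s$, its expected cost is at most $V^*(s)\le B$. The first one in each run starts at $s_0$. A round and the free stretch after it contain at most five of them, which gives the regret bound.

Consider a scouting call, and a shortest path from the calling state to an unexpanded non-goal state. The path has $q+1$ states. The state at position $j$ has clearance at most $q-j$ before the call and at least $t-j$ after it. So $\sum_sr(s)$, which never exceeds $nt$, grows by at least $(q+1)(t-q)\ge3t^2/16$. There are thus at most $6n/t$ scouting calls.

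The first call after an escape is a scouting call, so there are at most $1+6n/t\le7n/t$ escapes. Each attempt escapes with conditional probability at least $\theta$. The expected number of attempts is therefore at most $7n/(t\theta)=7n\theta$.

No state is called twice, because a call raises its clearance to $t$. We may therefore draw in advance, independently of the landmarks, one trajectory of the leg $(c,t)$ for each $c$. If it does not end at a goal, it contains at least $t/2$ distinct states at distance $2q$ or more from $c$. None of them is a landmark with probability at most $e^{-u/2}\le t^{-3/2}$. Misses that end at a goal are escapes, so the expected number of misses is at most $7n/t+nt^{-3/2}$. ∎

### Counting the probes

Each probe makes its endpoint safe, and so helps later routes to find a safe state. The difficulty is that the distribution of a probe depends on the earlier endpoints. We use the following adaptive birthday bound. For a distribution $\mu$ on subsets $T\subseteq S$, write $p_\mu(z)=\Pr[z\in T]$ and $p_\mu(X)=\sum_{z\in X}p_\mu(z)$.

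**Lemma 8.** *Let $\lambda\ge32\theta$, and fix a finite family of distributions on subsets of $S$ of size at most $\ell$. Suppose each $\mu$ in the family has a threshold $0<\alpha_\mu\le\lambda$ such that its light states, those with $p_\mu(z)\le\alpha_\mu$, have total $p_\mu$-mass at least $\ell/2$.*

*Consider a process in which, at step $i$, the past determines a member $\mu_i$ and a set $X_i\supseteq X_{i-1}\cup T_{i-1}$ with $p_{\mu_i}(X_i)\le\theta\ell$. Then $T_i$ is drawn from $\mu_i$. Each step can be classified, before its draw, as regular or exceptional so that:*

*(a) at most $8n\lambda/\ell$ steps are regular;*

*(b) each $\mu$ is used in some exceptional step with probability at most $\exp(-\lambda/(32\alpha_\mu))$.*

*Proof.* Let $\Lambda_i(z)=\sum_{j<i}p_{\mu_j}(z)$. Call step $i$ regular if the light states of $\mu_i$ with $\Lambda_i(z)<\lambda$ have $p_{\mu_i}$-mass at least $\ell/4$. Such a step raises $\sum_z\min\{\Lambda_i(z),2\lambda\}$ by at least $\ell/4$. This sum never exceeds $2n\lambda$, which proves (a).

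For (b), fix $\mu$, write $\alpha=\alpha_\mu$, and let $Z$ be its set of light states. Define

$$\xi_j=\frac{p_\mu\bigl((Z\cap T_j)\setminus X_j\bigr)}{\ell\alpha}\in[0,1],\qquad a_j=\mathbb E[\xi_j\mid\text{past}]=\frac1{\ell\alpha}\sum_{z\in Z\setminus X_j}p_\mu(z)\,p_{\mu_j}(z).$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $W_i=\exp\sum_{j<i}(a_j/2-\xi_j)$ is a nonnegative supermartingale starting at 1.

Suppose step $i$ is exceptional and uses $\mu$. The sets $T_j\setminus X_j$ for $j<i$ are disjoint subsets of $X_i$, so

$$\sum_{j<i}\xi_j\le\frac\theta\alpha\le\frac\lambda{32\alpha}.$$

The states of $Z\setminus X_i$ with $\Lambda_i(z)\ge\lambda$ have $p_\mu$-mass at least $\ell/2-\ell/4-\theta\ell\ge\ell/8$. They lie outside every earlier $X_j$, so $\sum_{j<i}a_j\ge\lambda/(8\alpha)$. Hence $W_i\ge\exp(\lambda/(32\alpha))$. Ville's inequality, $\Pr[\sup_iW_i\ge x]\le1/x$, gives (b). ∎

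The *label* of a probe is the leg $(y,\rho)$ that it follows, where $\rho=r(y)$. Safe states are ripe, so $\rho<t$ and there are at most $nt$ possible labels. After the probe and any call that ends it, its endpoint has clearance $t$.

We apply Lemma 8 twice, always taking $X_i$ to be the current set of safe states. The first application shows that few labels are used.

**Lemma 9.** *The number $J$ of distinct labels used satisfies $\mathbb E[J]=O(n\theta/u+nu^3/t)$.*

*Proof.* Let $\ell=u^2$, and let $K$ be the number of landmarks, so that $\mathbb E[K]\le nu/t$. Call $y$ *promising* if, for some $\rho\le r(y)$, the route $(y,\rho,\ell-1)$ visits a safe state with probability at least $\theta$. This route need not be available.

A promising state stays promising, and it is ripe once $r(y)\ge\rho+\ell-1$. Probes at promising landmarks therefore use at most $\ell K$ labels.

It remains to count the probes that use a label for the first time at a landmark that is not promising. For the analysis only, extend such a probe from its endpoint $x$ by an independent sample of the leg $(x,\ell-1)$. If the resulting route reaches a goal, let $T=\emptyset$. Otherwise, let $T$ consist of the first states of the extension at distances $0,\dots,\ell-1$ from $x$.

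The distribution $\mu$ of $T$ depends only on the label. All of $T$ becomes safe, because $x$ gets clearance $t$ and $\ell\le q$. The landmark is not promising and goals are safe, so $p_\mu(X_i)\le\theta\ell$ and $p_\mu(S)\ge(1-\theta)\ell\ge7\ell/8$.

Take $\alpha_\mu=\theta$ and $\lambda=32u\theta$, and consider two cases.

- *Labels with light mass at least $\ell/2$.* By Lemma 8, at most $256n\theta/u$ of these probes are regular. Each label is counted once, so the expected number of exceptional probes is at most $nte^{-u}\le n/t^2$.
- *The other labels.* The states with $p_\mu(z)>\theta$ have mass at least $3\ell/8$, so $T$ contains one of them with probability at least $3/8$. That state becomes safe, which makes the landmark promising. This can happen once per landmark, so the expected number of these probes is at most $\frac83\mathbb E[K]$.

Altogether, $\mathbb E[J]\le256n\theta/u+n/t^2+(u^2+3)nu/t$. ∎

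**Lemma 10.** *The expected number of probes is $O(n\theta)$.*

*Proof.* Now take $\ell=1$, and let $T$ consist of the probe's endpoint. Its distribution $\mu$ depends only on the label, and $p_\mu(X_i)<\theta$ because the landmark is not ripe.

Let $j_\mu$ be the largest integer $j\ge1$ for which the states with $p_\mu(z)\le\theta/j$ have mass at least $1/2$. Set $j_\mu=0$ if there is none. Call a probe *successful* if its endpoint $z$ was not safe and $p_\mu(z)>\theta/(j_\mu+1)$.

By the maximality of $j_\mu$, each probe succeeds with conditional probability at least $1/2-\theta\ge3/8$. After $j_\mu+1$ successes with a label $(y,\rho)$, the route $(y,\rho,0)$ makes $y$ ripe forever. So each label has at most $j_\mu+1$ successes.

Labels with $j_\mu<u$ account for at most $uJ$ successes. To the other labels, apply Lemma 8 with $\alpha_\mu=\theta/j_\mu$ and $\lambda=32\theta$. At most $256n\theta$ of their probes are regular. The expected number of successes among their exceptional probes is at most

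$$nt\,\max_{j\ge u}\,(j+1)e^{-j}\le(u+1)n/t^2.$$

These classes of probes are determined before the draw. Hence the expected number of probes is at most

$$256n\theta+\frac83\Bigl(u\,\mathbb E[J]+\frac{(u+1)n}{t^2}\Bigr)=O\Bigl(n\theta+\frac{nu^4}{t}\Bigr)=O(n\theta),$$

by Lemma 9 and $u^4=O(\sqrt t)$. ∎

Theorem 6 follows from Lemmas 7 and 10. Combining Theorems 2, 3, 5(a) and 6 gives the dependence on $t$ of the best bound that holds for all SSPs.

**Corollary 11.** *Let $t\ge8$. The infimum over depth-$t$ planners of the supremum over SSPs of $R_1/(|S|B)$ is $\Theta(1/(t-k+1))$ for stationary $k$-closed policies, and $\Theta(1/\sqrt t)$ for history-dependent $t$-closed policies.*

## 8 Conclusion

We determined how much depth can reduce the worst-case bound $nB$ for short-sighted planners with a replanning guarantee. With stationary $t$-closed policies, the reduction is at most a constant factor, whatever the planner remembers or computes. With history-dependent $t$-closed policies it is of order $\sqrt t$. With stationary policies and half the guarantee it is of order $t$, and a one-line change to SSiPP attains this.

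These are worst-case statements about execution cost, so they do not conflict with the running times observed on race-tracks. Algorithm 2 also has large constants and stores the whole revealed model.

Three questions remain open: (i) the history-dependent regret when $n$ is much larger than $t$, which our bounds place between $nB/t^{3/4}$ and $nB/\sqrt t$; (ii) the history-dependent regret under unit costs, since Theorem 5 uses two cost values; and (iii) the history-dependent trade-off for $k<t$.
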